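# ON A SHORT PROOF OF OPTIMALITY CONDITIONS FOR INTERVAL-VALUED BILEVEL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the multiplier rule of Dempe, Gadhi and Ohda for interval-valued bilevel problems. The hypotheses are theirs: Lipschitz upper-level objectives, suitable upper convexificators, an Abadie constraint qualification and a closed constraint cone. The proof uses one point of least norm, with no scalarization, convexificator calculus or auxiliary separation lemma. It also shows that the two objective weights can be prescribed. Their second rule, stated in terms of the initial data, fails on a polynomial example for every convexificator of the value function. We prove a corrected form by the same argument, for a lower-level feasible map with closed convex graph and with regularity assumptions at all lower-level solutions.

**Mathematics Subject Classification.** 49J52, 90C29, 90C46.

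**Keywords.** Bilevel optimization, Interval-valued objective, Upper convexificators, Point of least norm, Optimal value function.

## 1. Introduction

In a bilevel problem, a leader minimizes over pairs whose second component solves the parametric problem of a follower [3]. One route to optimality conditions, developed by Ye and Zhu [18], expresses the follower's optimality through the optimal value function. This function is usually nonsmooth, so generalized derivatives are needed. Babahadda and Gadhi [1] and Kohli [13] used convexificators for this purpose, and Luo [15] recently used tangential subdifferentials.

Dempe, Gadhi and Ohda [7] studied the interval-valued problem

$$
(\mathrm{IVP}):\quad \min_{x,y}\ [F_L(x,y),F_U(x,y)]\quad\text{s.t.}\quad G_j(x,y)\le 0\ \ (j\in J),\quad y\in\psi_L(x)\cap\psi_U(x).
$$

Here, for $\sigma\in\{L,U\}$, $\psi_\sigma(x)$ is the solution set and $V_\sigma(x)$ the optimal value of

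$$
\min_y\ f_\sigma(x,y)\quad\text{s.t.}\quad y\in\Xi(x):=\{y: g_i(x,y)\le 0\ \ (i\in I)\}.
$$

The sets $I$ and $J$ are finite, and the data are real functions on $\mathbb R^{n_1}\times\mathbb R^{n_2}$. We write $w=(x,y)$ and denote the feasible set of (IVP) by $\Omega$. As in [7], $\bar w=(\bar x,\bar y)\in\Omega$ is a *local LU-optimal solution* if

$$
F_L(\bar w)\le F_L(w)\quad\text{and}\quad F_U(\bar w)\le F_U(w)\qquad\text{for all } w\in\Omega \text{ near }\bar w. \tag{1}
$$

The main theorem of that paper, [7, Thm. 14], is a Karush–Kuhn–Tucker (KKT) rule for such solutions. Its proof, the only one we know of, passes to a scalar problem whose objective is a minimum of two functions [7, Prop. 11]. It then uses a convexificator rule for minima [7, Prop. 6], applies a separation lemma from [9], and splits the result into two objective terms.

These steps can be avoided. By (1), each endpoint function is already minimized at $\bar w$. If its KKT inclusion failed, the negative of the shortest residual would be a tangent direction of descent. This proves the full theorem, for every choice of objective weights (Lemma 3 and Theorem 5).

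A second result, [7, Thm. 17], removes the value functions from the rule by means of an estimate from [6]. An erratum [4] adds convexity of the graph of $\Xi$ to its hypotheses. This is not enough: Example 10 violates the conclusion for every choice of convexificators allowed in the proof in [7]. The hypotheses do not control lower-level solutions far from $\bar y$. Theorem 8 supplies such control and assumes that the graph is closed. We prove the required estimate by applying Lemma 3 to the follower.

The tools are classical. Points of least norm underlie the usual proofs of the separation theorem and of Farkas' lemma; see, *e.g.*, [12]. Scalar KKT rules with convexificators are known [14], and we claim no novelty for the statement of Lemma 3; compare also [15, Lem. 5]. Its difference-quotient step is standard and occurs in [7]. Separate treatment of the endpoints is familiar in interval optimization [17]. Proposition 7 follows the approach to value functions of Gauvin and Dubeau [10]; see [5] for estimates under inner semicompactness. Our contribution is the shorter route, the freedom in the weights, and the correction of the second rule.

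Section 2 fixes the notation and proves the lemma. Section 3 contains the optimality conditions and the examples, and Section 4 concludes.

## 2. Preliminaries

The norm is Euclidean. For $D\subseteq\mathbb R^n$, we write $\operatorname{cl}D$ for the closure, $\operatorname{conv}D$ for the convex hull, and $\operatorname{pos}D$ for the set of finite nonnegative combinations of points of $D$, including $0$. The polar cone and the contingent cone are

$$
D^-=\{d:\langle q,d\rangle\le0\ \ \forall q\in D\},\qquad T_D(w)=\{d:\exists\, t_k\searrow0,\ d_k\to d,\ w+t_kd_k\in D\}.
$$

For nonempty sets $P_1,\dots,P_m$, grouping the terms of a nonnegative combination gives

$$
\operatorname{pos}(P_1\cup\dots\cup P_m)=\bigcup_{\mu_1,\dots,\mu_m\ge0}\ \sum_{l=1}^m\mu_l\operatorname{conv}P_l. \tag{2}
$$

We denote by $h^-(w,d)$ and $h^+(w,d)$ the lower and upper limits of $[h(w+td)-h(w)]/t$ as $t\searrow0$.

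**Definition 1.** [8, 11] A closed set $B=\partial^*h(w)$ is

- an *upper convexificator* (UCF) of $h$ at $w$ if $h^-(w,d)\le\sup_{q\in B}\langle q,d\rangle$ for all $d$;
- an *upper semi-regular convexificator* (USRCF) if $h^+(w,d)\le\sup_{q\in B}\langle q,d\rangle$ for all $d$;
- a *convexificator* if it is a UCF and $h^+(w,d)\ge\inf_{q\in B}\langle q,d\rangle$ for all $d$.

Taking $d=0$ shows that all such sets are nonempty.

**Definition 2.** A set-valued map $M$ is *upper semicontinuous* at $w$ relative to $C$ if, for each $\varepsilon>0$, the set $M(w')$ lies in the $\varepsilon$-neighborhood of $M(w)$ for all $w'\in C$ near $w$. It is *inner semicompact* at $\bar x$ if, whenever $x_k\to\bar x$ and $M(x_k)\neq\emptyset$, some sequence $y_k\in M(x_k)$ has a convergent subsequence.

**Lemma 3.** *Let $w$ be a local minimizer of $h$ on a set $S$. Suppose that $h$ is Lipschitz near $w$ and has a bounded USRCF $B$ at $w$. If $K$ is a closed convex cone with $K^-\subseteq T_S(w)$, then $0\in\operatorname{conv}B+K$.*

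*Proof.* Since $\operatorname{conv}B$ is compact, the convex set $D=\operatorname{conv}B+K$ is closed, so it has a point $p$ of least norm. Put $d=-p$. For $q\in D$, the derivative of $\|p+t(q-p)\|^2$ at $t=0$ is nonnegative, which means that

$$
\langle q,d\rangle\le-\|p\|^2. \tag{3}
$$

Taking $q\in p+K$ in (3) gives $d\in K^-\subseteq T_S(w)$. Choose $t_k\searrow0$ and $d_k\to d$ with $w+t_kd_k\in S$. If $\ell$ is a Lipschitz constant of $h$ near $w$, then for large $k$

$$
0\le\frac{h(w+t_kd_k)-h(w)}{t_k}\le\frac{h(w+t_kd)-h(w)}{t_k}+\ell\|d_k-d\|.
$$

Passing to the upper limit and using (3) on $B\subseteq D$, we get

$$
0\le h^+(w,d)\le\sup_{q\in B}\langle q,d\rangle\le-\|p\|^2 .
$$

Hence $p=0$. □

## 3. Necessary optimality conditions

Let $I(w)$ and $J(w)$ be the sets of indices active at $w$. The index $\sigma$ always ranges over $\{L,U\}$. Put

$$
\Upsilon(w)=\bigcup_{i\in I(w)}\partial^*g_i(w),\qquad
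\Gamma(\bar w)=\bigcup_{j\in J(\bar w)}\partial^*G_j(\bar w)\ \cup\ \Upsilon(\bar w)\ \cup\ \bigcup_\sigma\big(\partial^*f_\sigma(\bar w)-\partial^*V_\sigma(\bar x)\times\{0\}\big).
$$

**Definition 4.** [7] The Abadie constraint qualification (ACQ) holds at $\bar w\in\Omega$ if $\Gamma(\bar w)^-\subseteq T_\Omega(\bar w)$.

The next assumption is that of [7, Thm. 14].

**Assumption 1.**

- Each $F_\sigma$ is locally Lipschitz and has a bounded USRCF $\partial^*F_\sigma(\bar w)$.
- The sets $\partial^*G_j(\bar w)$, $\partial^*g_i(\bar w)$, $\partial^*f_\sigma(\bar w)$ and $\partial^*V_\sigma(\bar x)$ that enter $\Gamma(\bar w)$ are UCFs of the corresponding functions.

**Theorem 5.** *Let $\bar w$ be a local LU-optimal solution of* (IVP). *Suppose that Assumption 1 and* (ACQ) *hold at $\bar w$ and that $\operatorname{pos}\Gamma(\bar w)$ is closed. Then, for every $\lambda_L,\lambda_U\ge0$ with $\lambda_L+\lambda_U=1$, there are $\alpha_j,\beta_i,\gamma_\sigma\ge0$ such that*

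$$
\begin{aligned}
0\in{}&\sum_\sigma\lambda_\sigma\operatorname{conv}\partial^*F_\sigma(\bar w)+\sum_{j\in J(\bar w)}\alpha_j\operatorname{conv}\partial^*G_j(\bar w)+\sum_{i\in I(\bar w)}\beta_i\operatorname{conv}\partial^*g_i(\bar w)\\
&+\sum_\sigma\gamma_\sigma\big(\operatorname{conv}\partial^*f_\sigma(\bar w)-\operatorname{conv}\partial^*V_\sigma(\bar x)\times\{0\}\big).
\end{aligned} \tag{4}
$$

*Proof.* The closed convex cone $K=\operatorname{pos}\Gamma(\bar w)$ satisfies $K^-=\Gamma(\bar w)^-\subseteq T_\Omega(\bar w)$. By (1), Lemma 3 applies to each $F_\sigma$ on $\Omega$ and gives $a_\sigma\in\operatorname{conv}\partial^*F_\sigma(\bar w)$ with $-a_\sigma\in K$. Thus $0\in\lambda_La_L+\lambda_Ua_U+K$. Expanding $K$ by (2) and using $\operatorname{conv}(P-Q)\subseteq\operatorname{conv}P-\operatorname{conv}Q$ yields (4). □

**Remark 6.** Theorem 14 of [7] asserts (4) for *some* pair of weights, so its proof is now complete. For that assertion, one application of Lemma 3 to $F_L$ suffices, and no regularity of $F_U$ is needed.

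We turn to the rule in terms of the initial data. Let $C=\{(x,y):y\in\Xi(x)\}$. Following [6, 7], we say that (GCQ) holds at $w\in C$ if

$$
T_C(w)^-\subseteq\operatorname{cl}\operatorname{pos}\Upsilon(w).
$$

Besides Carathéodory's theorem, we use two textbook facts.

- If $C$ is convex and $w\in C$, then $N(w):=(C-w)^-$ and $T_C(w)$ are polar to each other [16, Thm. 6.9 and Cor. 6.21].
- If $V$ is Lipschitz near $\bar x$, its Clarke subdifferential $\partial^cV(\bar x)$ is the convex hull of all limits of $\nabla V(x_k)$, where $x_k\to\bar x$ and $V$ is differentiable at $x_k$ [2, Thm. 2.5.1].

**Assumption 2.** For each $\sigma$, condition (a) holds, and (b)–(d) hold at every $w=(\bar x,y)$ with $y\in\psi_\sigma(\bar x)$.

- (a) The set $C$ is closed and convex, and $f_\sigma$ is locally Lipschitz. The map $\psi_\sigma$ has nonempty values near $\bar x$ and is inner semicompact at $\bar x$.
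- (b) For all $w'\in C$ in a neighborhood of $w$, the set $\partial^*f_\sigma(w')$ is a bounded USRCF. The map $\partial^*f_\sigma$ is upper semicontinuous at $w$ relative to $C$.
- (c) The active $g_i$ have UCFs at $w$, and (GCQ) holds at $w$.
- (d) If $w\ne\bar w$, then $\operatorname{pos}\Upsilon(w)$ is closed.

**Proposition 7.** *Under Assumption 2(a) and (b), $V_\sigma$ is Lipschitz near $\bar x$. Every element of $\partial^cV_\sigma(\bar x)$ is a convex combination of $n_1+1$ vectors $v$, each of which satisfies*

$$
(v,0)\in\operatorname{conv}\partial^*f_\sigma(\bar x,y)+N(\bar x,y)\quad\text{for some } y\in\psi_\sigma(\bar x). \tag{5}
$$

*Proof.* We drop the index $\sigma$.

– *Lipschitz continuity.* There are $\delta,R>0$ such that each $x$ with $\|x-\bar x\|\le2\delta$ has a solution $y(x)\in\psi(x)$ of norm at most $R$. Otherwise $\operatorname{dist}(0,\psi(x_k))\to\infty$ for some $x_k\to\bar x$, contrary to inner semicompactness.

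We now prolong a segment, as in the usual proof that convex functions are locally Lipschitz. Take distinct $x,x'$ within distance $\delta$ of $\bar x$, and put

$$
s=\|x'-x\|,\qquad u=x'+\frac{\delta}{s}(x'-x),\qquad t=\frac{s}{s+\delta}.
$$

Then $x'=(1-t)x+tu$. By convexity of $C$, the point $y'=(1-t)y(x)+ty(u)$ lies in $\Xi(x')$. Also $\|y'-y(x)\|\le2Rs/\delta$. If $\ell$ is a Lipschitz constant of $f$ on the compact set $\{\|x-\bar x\|\le2\delta,\ \|y\|\le R\}$, then

$$
V(x')-V(x)\le f(x',y')-f(x,y(x))\le\ell(1+2R/\delta)\,s.
$$

Exchanging $x$ and $x'$ proves the first assertion.

– *The estimate.* By Carathéodory's theorem, it suffices to prove (5) for $v=\lim\nabla V(x_k)$ with $x_k\to\bar x$. Along a subsequence, $w_k=(x_k,y(x_k))$ converges to some $w=(\bar x,y)\in C$. By continuity $f(w)=V(\bar x)$, so $y\in\psi(\bar x)$.

The function $f-V$ is nonnegative on $C$ and vanishes at $w_k$. For large $k$, it is Lipschitz near $w_k$ and has the bounded USRCF $\partial^*f(w_k)-(\nabla V(x_k),0)$ there. Lemma 3 with $K=N(w_k)$ gives

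$$
(\nabla V(x_k),0)=a_k+\nu_k,\qquad a_k\in\operatorname{conv}\partial^*f(w_k),\quad \nu_k\in N(w_k).
$$

By (b), the distance from $a_k$ to the compact set $\operatorname{conv}\partial^*f(w)$ tends to zero. Along a further subsequence, $a_k$ therefore converges to a point $a$ of that set, and $\nu_k\to\nu:=(v,0)-a$. For each $c\in C$, the inequality $\langle\nu_k,c-w_k\rangle\le0$ passes to the limit. Hence $\nu\in N(w)$, which proves (5). □

**Theorem 8.** *In addition to the hypotheses of Theorem 5, suppose that Assumption 2 holds and that $\partial^*V_\sigma(\bar x)\subseteq\partial^cV_\sigma(\bar x)$ for each $\sigma$. Let $\lambda_L,\lambda_U\ge0$ with $\lambda_L+\lambda_U=1$. Then there are points $w_{\sigma r}\in\{\bar x\}\times\psi_\sigma(\bar x)$, $r=1,\dots,n_1+1$, and nonnegative scalars $\alpha_j,\beta_i,\gamma_\sigma,\zeta_{\sigma r},\zeta^i_{\sigma r}$ such that $\sum_r\zeta_{\sigma r}=1$ for each $\sigma$ and*

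$$
\begin{aligned}
0\in{}&\sum_\sigma\lambda_\sigma\operatorname{conv}\partial^*F_\sigma(\bar w)+\sum_{j\in J(\bar w)}\alpha_j\operatorname{conv}\partial^*G_j(\bar w)\\
&+\sum_{i\in I(\bar w)}\beta_i\operatorname{conv}\partial^*g_i(\bar w)+\sum_\sigma\gamma_\sigma\operatorname{conv}\partial^*f_\sigma(\bar w)\\
&-\sum_\sigma\gamma_\sigma\sum_{r=1}^{n_1+1}\zeta_{\sigma r}\Big(\operatorname{conv}\partial^*f_\sigma(w_{\sigma r})+\sum_{i\in I(w_{\sigma r})}\zeta^i_{\sigma r}\operatorname{conv}\partial^*g_i(w_{\sigma r})\Big).
\end{aligned} \tag{6}
$$

*Proof.* Put $P=\operatorname{pos}\Upsilon(\bar w)$. In the representation of $0$ given by (4), the $g_i$ and the $V_\sigma$ together contribute $b-\sum_\sigma\gamma_\sigma(v_\sigma,0)$, with $b\in P$ and $v_\sigma\in\partial^cV_\sigma(\bar x)$. Proposition 7 and (GCQ) provide points $w_{\sigma r}$ and convex weights $\zeta_{\sigma r}$ with

$$
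(v_\sigma,0)=\sum_r\zeta_{\sigma r}(a_{\sigma r}+\nu_{\sigma r}),\qquad a_{\sigma r}\in\operatorname{conv}\partial^*f_\sigma(w_{\sigma r}),\quad\nu_{\sigma r}\in\operatorname{cl}\operatorname{pos}\Upsilon(w_{\sigma r}).
$$

We can write $\nu_{\sigma r}=p_{\sigma r}-q_{\sigma r}$ with $p_{\sigma r}\in\operatorname{pos}\Upsilon(w_{\sigma r})$ and $q_{\sigma r}\in P$. If $w_{\sigma r}\ne\bar w$, condition (d) allows $q_{\sigma r}=0$. If $w_{\sigma r}=\bar w$, we use that $P-P$ is a linear subspace, so it is closed and contains $\operatorname{cl}P$. Consequently,

$$
b-\sum_\sigma\gamma_\sigma(v_\sigma,0)=\Big(b+\sum_{\sigma,r}\gamma_\sigma\zeta_{\sigma r}q_{\sigma r}\Big)-\sum_{\sigma,r}\gamma_\sigma\zeta_{\sigma r}(a_{\sigma r}+p_{\sigma r}).
$$

The first bracket on the right belongs to $P$. Expanding it and each $p_{\sigma r}$ by (2) gives (6). □

Inclusion (6), for some pair of weights, is the conclusion of [7, Thm. 17]. That result, with its erratum, assumes (a) apart from the closedness of $C$. The nonemptiness in (a) comes from the definition of $V_\sigma$ in [7] as a real-valued minimum, although the examples there depart from this convention. The choice $\partial^*V_\sigma(\bar x)\subseteq\partial^cV_\sigma(\bar x)$ is made in its proof. Conditions (b) and (c), however, are imposed only near $\bar w$, and (d) is absent.

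**Corollary 9.** *Suppose that the hypotheses of* [7, Thm. 17] *and* [4] *hold, with the lower-level minima attained near $\bar x$ and $\partial^*V_\sigma(\bar x)\subseteq\partial^cV_\sigma(\bar x)$. If $C$ is closed and $\psi_L(\bar x)=\psi_U(\bar x)=\{\bar y\}$, then the conclusion of Theorem 8 holds.*

*Proof.* Conditions (b)–(d) now concern only $\bar w$, where (b) and (c) are assumed and (d) is void. □

When there is a second lower-level solution, the hypotheses of [7, Thm. 17] and [4] no longer suffice.

**Example 10.** Let $n_1=n_2=1$, $\bar w=(0,0)$ and

$$
F_L=F_U=-x,\qquad G_1=y,\qquad G_2=-y,\qquad f_L=f_U=y^2(1-y),\qquad g_1=(y-x-1)^3 .
$$

We drop $\sigma$ and take gradients as the convexificators of these polynomials.

– The set $C=\{y\le x+1\}$ is a closed half-plane, and the lower-level minimum is attained for every $x$. For $x>-1$,

$$
\psi(x)=\begin{cases}\{0\},&x<0,\\ \{0,1\},&x=0,\\ \{1+x\},&x>0,\end{cases}\qquad V(x)=\min\{0,-x(1+x)^2\}.
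$$

Thus $\psi$ is inner semicompact at $0$. Near $\bar w$, the set $\Omega$ coincides with $\mathbb R_-\times\{0\}$, so $\bar w$ is a local LU-optimal solution.

– The data are smooth. Moreover, (GCQ) holds at all points near $\bar w$, because they are interior to $C$.

– Let $\partial^*V(0)$ be any convexificator of $V$ at $0$, for instance $\partial^cV(0)=[-1,0]$. Since $V^+(0,1)=-1$, it contains a negative number. As

$$
\Gamma(\bar w)=\{(0,1),(0,-1)\}\cup\big((-\partial^*V(0))\times\{0\}\big),
$$

the cone $\operatorname{pos}\Gamma(\bar w)$ is either $\mathbb R_+\times\mathbb R$ or $\mathbb R^2$. It is closed, and $\Gamma(\bar w)^-\subseteq\mathbb R_-\times\{0\}=T_\Omega(\bar w)$, so (ACQ) holds.

– The functions $f,G_1,G_2$ do not depend on $x$. The constraint $g_1$ is inactive at $(0,0)$, and $\nabla g_1(0,1)=0$. Hence every vector on the right of (6) has first coordinate $-1$, whatever the weights and multipliers.

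All hypotheses of [7, Thm. 17] and [4] hold, and the conclusion fails. Since the intervals are degenerate, the same applies to [7, Cor. 19].

**Remark 11.** With $\partial^*V(0)=\partial^cV(0)$, the only hypothesis of Theorem 8 that Example 10 violates is (c), at $(0,1)$. Two variants, again with $\partial^*V(0)=\partial^cV(0)$, show that (b) and (d) are also needed away from $\bar w$.

- Keep $F,G_1,G_2$, and take $f=y^2(1-y)^2-y^2\max\{x,0\}$, $g_1=y-1$ and $g_2=-y-1$. Then $V=-\max\{x,0\}$, $\psi(0)=\{0,1\}$ and $\Omega=\mathbb R_-\times\{0\}$. Use $\partial^*f=\partial^cf$, except that $\partial^*f(0,1)=\{0\}$. The latter is a USRCF because $f\le y^2(1-y)^2$, with equality at $(0,1)$. Only the upper semicontinuity in (b) fails, at $(0,1)$. Since $\partial^cf(0,0)=\{0\}$, the first coordinate in (6) is again $-1$.
- Let $x=(x_1,x_2)$, and use the data of Example 10 with $x_1$ in place of $x$. Take $\partial^*g_1=\nabla g_1+D$, where $D$ is the closed unit ball centered at $(0,1,0)$. At $w=(0,0,1)$ we have $\operatorname{pos}\Upsilon(w)=\{0\}\cup\{\xi:\xi_2>0\}$. Its closure contains $N(w)=\mathbb R_+(-1,0,1)$, so only (d) fails. The second coordinate of (6) forces all the $g_1$ terms to vanish, and the first coordinate is then $-1$.

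## 4. Conclusion

A local LU-optimal solution in the sense of (1) minimizes both endpoint functions. One least-norm argument therefore proves the multiplier rule of [7, Thm. 14] under its original hypotheses, with arbitrary objective weights. Applied to the follower, the same argument estimates the Clarke subdifferentials of the value functions and gives the rule in terms of the initial data under Assumption 2. The examples show that none of conditions (b)–(d) can be omitted at the other lower-level solutions.
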